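# Tight Sample and Iteration Complexity in Fisher-Non-Degenerate Federated Policy Optimization via a Hard Instance of Constant Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee stated by Lan et al. for FedNPG-ADMM reaches $\mathbb E\|\nabla J\|^2\le\epsilon$ with $\mathcal O(\frac1{(1-\gamma)^6N\epsilon^2})$ trajectories for each of $N$ agents. It assumes bounded, Lipschitz scores and a uniformly positive definite Fisher matrix. These assumptions bound the number of policy parameters by a constant, so the usual high-dimensional lower bounds do not apply. We construct Markov decision processes with 27 policy parameters and a perfectly conditioned Fisher matrix on which every algorithm needs $\Omega(\frac1{(1-\gamma)^{9/2}N\epsilon^{3/2}})$ trajectories per agent. This holds even with unlimited communication, arbitrary exploration and fully observed trajectories. Every algorithm that attains this sample complexity needs $\Omega(\frac1{(1-\gamma)^{3/2}\epsilon^{1/2}})$ iterations. One method attains both bounds, with no logarithmic gap.

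## 1 Introduction

In federated reinforcement learning, $N$ agents collect trajectories to train a shared policy with $d$ parameters. Lan et al. [1] proposed FedNPG-ADMM, which approximates the natural policy gradient with $\mathcal O(d)$ communication per iteration. Write

$$\Gamma=(1-\gamma)^{-3/2}\epsilon^{-1/2}.$$

Their stationarity guarantee uses $\mathcal O(\Gamma^4/N)$ trajectories per agent. It treats the score bound $G$ and the Fisher eigenvalue bound $\mu_F$ as constants.

Variance reduction lowers the dependence on $\epsilon$ from $\epsilon^{-2}$ to $\epsilon^{-3/2}$ [2, 3, 4], but the evidence that this is optimal is indirect. Arjevani et al. [5] prove optimality for stochastic gradient oracles in a dimension polynomial in $1/\epsilon$, and suggest that high dimension may be unavoidable. Paczolay et al. [4] transfer their bound to a black-box model that hides states and actions. They point out that it does not cover observed trajectories.

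The setting of [1] raises a further obstacle. The trace of the Fisher matrix lies between $d\mu_F$ and $G^2$, so

$$d\le G^2/\mu_F .$$

A hard instance therefore cannot grow in dimension as $\epsilon\to0$. This could matter, because stationary points are easier to find in small dimension [6, 7, 8]. Fisher non-degeneracy also gives fast rates for near-optimality up to a function approximation bias [9, 10]. This leads to our question:

***Does Fisher non-degeneracy, with the bounded dimension it forces, make stationary policies cheaper to find?***

In the worst case it does not. Our contributions are as follows.

1. We prove that $\Omega(\Gamma^3)$ trajectories are necessary under the assumptions of [1], with $d=27$ and all constants absolute. For long horizons, two actions suffice.
2. We prove that an algorithm using $\mathcal O(\Gamma^3)$ trajectories needs $\Omega(\Gamma)$ iterations.
3. We match both bounds. Thus the sample bound of [1] can be improved by a factor of order $\Gamma$, and no further.

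Hidden paths with a clock coordinate come from lower bounds for local search [11, 12, 13], and periodic tiling is used in [8]. The closest work in spirit is [14], which uses a recursive construction to study the optimality of gradient descent in fixed dimension. It concerns oracle queries to a smooth function. Here the objective must be a bounded return, and the noise is that of real trajectories. The main difficulty is that a path which has climbed for a long time stands out from the noise and is cheap to follow. Our construction keeps its average cost per step as high as that of estimating a gradient from scratch.

## 2 Background

**Markov decision process:** As in [1], an MDP has a possibly continuous state space, a finite action space $\mathcal A$ and a discount factor $\gamma$. A known policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$ defines

$$J(\theta)=\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad F(\theta)=\mathbb E_{(s,a)\sim\nu_\theta}\big[\nabla\log\pi_\theta(a|s)\nabla\log\pi_\theta(a|s)^\top\big],$$

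where $\nu_\theta$ is the normalized discounted visitation measure.

**Federated algorithms:** In each of $K$ iterations, an algorithm chooses a batch of behavior policies and observes one full trajectory from each. The policies may be history-dependent and need not lie in the class. The choice may use internal randomness and all data from earlier iterations. At most $Q$ trajectories are collected in total, so $N$ agents with equal budgets have $Q/N$ each. Taking $K=Q$ covers fully sequential methods, including those with local updates.

The algorithm is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$. The guarantee in [1] has this form, with $\hat\theta$ a uniformly random iterate.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Distances to sets use the maximum norm. Put $\square=[-1,1]^{13}$ and $\mathcal N(y,\ell)=\{z:|z-y|<\ell\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

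## 3 A Hard Instance via Nested Hidden Paths

Fix a large number $n$, which will be of order $\Gamma$.

**The path.** Let $r_j=2^{2^j}$ and $D_j=1000r_j$. Let $b_0=0$ and $b_j=2r_j$ for $j\ge1$. A *block* $B$ of level $j$ is a piece of a path in $\mathbb R^{13}$ that starts at a point $c_B$. A *move* of $B$ travels linearly, in time $D_j$, from the current position to $c_B+o$. Each move has its own independent *offset* $o$, uniform on $\frac{r_j}2\square$. The block runs as follows.

1. Wait at $c_B$ for time $D_j$.
2. Repeat $b_j$ times: make a move, then run a *child* block of level $j-1$ from the point reached.
3. Make a last move. Its endpoint is the *exit* of $B$.

A level-$j$ block contains $n_j=b_1\cdots b_j=2^{j-2}r_j^2$ blocks of level 0. Its duration is $m_j=(b_j+2)D_j+b_jm_{j-1}$, with $m_0=4000$. Since

$$\frac{m_j}{n_j}-\frac{m_{j-1}}{n_{j-1}}\le\frac{3D_j}{n_{j-1}}=3000\cdot2^{3-j},$$

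we have $n_j\le m_j\le Cn_j$.

Choose $h$ with $n_{h-1}<n\le n_h$. The *root* is a level-$h$ block with only $\lceil n/n_{h-1}\rceil$ children, started at the origin at time 0. Its duration $m$ satisfies $n\le m\le Cn$ by the same calculation. Let $x^\star$ be its exit. Let $p(t)$ be the path, extended by $0$ for $t<0$ and by $x^\star$ for $t\ge m$. Block $B$ occupies a deterministic time interval $I_B=[t_B,t_B^+)$.

The *cube* of a level-$j$ block is $c_B+r_j\square$. Because $r_{j-1}\le r_j/2$, it contains the block's path and the cubes of its descendants. In particular, $p$ is $\frac1{100}$-Lipschitz.

**The layers.** A layer is born at each time $\tau\in[-1000,2m]$. For $t\ge\tau$, let $B$ be the highest block with $t\in I_B$ and $t_B>\tau$, and let $j$ be its level. Set

$$X_\tau(t)=c_B+\min\Big\{r_j,\ \frac{(t-t_B-1000)_+}{100}\Big\}\square .$$

If there is no such block, set $X_\tau(t)=\{p(t)\}$. So $X_\tau$ follows the path, inflates slowly during the wait of a new block, and collapses to the exit when that block ends. This description gives

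$$p(t)\in X_\tau(t),\qquad X_\tau(t)=\{p(t)\}\ \text{ if }t-\tau\le1000, \tag{1}$$

$$X_\tau(t)\subseteq X_\tau(t')+\tfrac{t-t'}{100}\square\quad\text{for }\tau\le t'\le t. \tag{2}$$

Let $\omega(a)=a/25$ for $a\le1000$, and $\omega(a)=40(1+\ln(a/1000))$ for $a\ge1000$. This function is increasing and $\frac1{25}$-Lipschitz. Define

$$\phi_\tau(t,x)=\mathbf 1\{\tau\le t\le2m,\ \operatorname{dist}(x,X_\tau(t))\le\omega(t-\tau)\},\qquad g=\int_{-1000}^{2m}\phi_\tau\,d\tau .$$

Then $0\le g\le3m$, and $g$ vanishes unless $|(t,x)|\le2m$.

**The tiling.** We must also hide minima and saddle points. For $y\in\mathbb R^{27}$, let $100mk$ be the nearest point of $100m\mathbb Z^{27}$, rounding ties up. At least 14 entries of $k$ share a parity; take the first 14 of them. Let $(t,x)=(t(y),x(y))\in\mathbb R\times\mathbb R^{13}$ be these coordinates of $y-100mk$, and let $x'$ be the others. Put $\sigma=1$ if the shared parity is odd and $\sigma=-1$ otherwise. With $\chi(x')=\min\{1,(2-|x'|/(12m))_+\}$, define

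$$f(y)=\sum_{i=1}^{27}\operatorname{dist}(y_i,200m\mathbb Z)+2\sigma\chi(x')g(t,x),\qquad q(y)=\frac12+\frac{f(y)}{12000m}. \tag{3}$$

The function $q$ has period $200m$ in each coordinate and takes values in $[\frac14,\frac34]$. The *target* is

$$\mathcal T=\{y:\ t(y)>m,\ |x(y)-x^\star|\le20\}.$$

**The MDP.** Let $\lambda$ be a large absolute constant, and put

$$H=\lceil1/(1-\gamma)\rceil,\qquad P=\lceil200m\lambda\sqrt H\rceil,\qquad\kappa=200m/P .$$

The action set is $(\mathbb Z/P\mathbb Z)^{27}$. Every state displays a fresh uniform vector $u\in[0,1)^{27}$. The policy $\pi_\theta$ plays

$$a=\lfloor\theta+\xi+u\rfloor\bmod P,$$

where $\xi$ has independent standard logistic coordinates.

During the first $H$ steps, the state also holds a step counter and a sum $z\in(\mathbb R/P\mathbb Z)^{27}$, initially zero. Each action adds $a-u+\frac12\mathbf 1$ to $z$. After the $H$-th action, the MDP draws $U$ uniformly from $[-1,1]^{27}$. It enters a winning mode with probability $q(\kappa z+U)$, and a losing mode otherwise. Both modes are absorbing. The reward is 1 in the winning mode and 0 elsewhere. Only the offsets are unknown to the algorithm.

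## 4 Complexity Analysis

We use the assumptions of [1].

**Assumption 4.1.** For all $s,a$, the score $\theta\mapsto\nabla\log\pi_\theta(a|s)$ is $M$-Lipschitz with norm at most $G$, and $r(s,a)\in[0,R]$.

**Assumption 4.2.** $F(\theta)\succeq\mu_F\mathbf I$ for all $\theta\in\mathbb R^d$.

**Theorem 4.3 (Lower bounds).** *Let $\gamma\in[\frac12,1)$ and $\Gamma\ge C$. There is a family of MDPs with a common policy class that satisfies both assumptions with*

$$d=27,\quad G=\sqrt{27},\quad M=2,\quad R=1,\quad\mu_F=10^{-4},$$

*and for which every algorithm that is $\epsilon$-accurate on the whole family obeys the following.*

*(a) $Q\ge c\,\Gamma^3$.*

*(b) If $Q\le\Lambda\Gamma^3$ with $\Lambda\ge1$, then $K\ge c\,\Gamma/\Lambda^{12}$.*

*If $(1-\gamma)\ln^2\Gamma\le c$, the family can be chosen with $|\mathcal A|=2$.*

**Theorem 4.4 (Matching upper bound).** *Under Assumption 4.1, for $\Gamma\ge1$ and any $d$, some $\epsilon$-accurate algorithm has $Q=\mathcal O(\Gamma^3)$ and $K=\mathcal O(\Gamma)$. With $N\le\Gamma$ agents, each collects $\mathcal O(\Gamma^3/N)$ trajectories and shares none of them. The constants depend only on $G,M,R$.*

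**Proof sketch.** The return has gradient of norm at least $c(1-\gamma)^{-3/2}/n$ outside the rescaled target. A trajectory reveals one coin flip of bias $q(y)$, so a height difference $\ell$ in $g$ yields information $\mathcal O(\ell^2/n^2)$.

Inside a level-$j$ block, all older layers form a flat plateau. The hidden part has height $\mathcal O(n_j)$, and a query hits it with probability about $r_{j-1}^{-13}$. The series $\sum_jn_j^3r_{j-1}^{-13}$ converges. As a result, one query gives information $\mathcal O(n^{-2})$ *summed over all* of the roughly $n$ places where the path could be cut. Passing a cut requires constant information, so $Q\ge cn^3$. A similar argument limits the number of cuts passed per iteration. Complete proofs are in Appendices A and B.

Table 1 compares the rates.

**Table 1: Complexity under Assumptions 4.1 and 4.2.**

| | FedNPG-ADMM, as stated in [1] | Optimal |
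|---|---|---|
| Trajectories per agent | $\mathcal O\big(\frac1{(1-\gamma)^6N\epsilon^2}\big)$ | $\Theta\big(\frac1{(1-\gamma)^{9/2}N\epsilon^{3/2}}\big)$ |
| Iterations | $\mathcal O\big(\frac1{(1-\gamma)^2\epsilon}\big)$ | $\Theta\big(\frac1{(1-\gamma)^{3/2}\epsilon^{1/2}}\big)$ at the optimal sample size |

## 5 Conclusion & Discussion

We determined the sample complexity of finding stationary policies under the assumptions of FedNPG-ADMM, in both $\epsilon$ and $\gamma$. In the instance of Section 3, the Fisher matrix is a known multiple of the identity. Better estimation or transmission of second-order information therefore cannot improve the worst-case rate.

**Limitations:** (1) The dimension 27, the power of $\Lambda$ and the absolute constants are not optimized. (2) For fixed $\gamma$, the action set grows polynomially in $1/\epsilon$. (3) Part (b) counts batches of trajectories, as in [1]. It does not bound transmitted bits, or the communication rounds of agents that adapt their policies locally.

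## A Proof of Theorem 4.3

Lemmas A.1 and A.2 show that small gradients occur only in the target. Lemmas A.3 and A.4 show that the target is hard to find.

Say that $\psi$ has *slope at least $\alpha$ along $v$* on a set if $\psi(z+\eta v)-\psi(z)\ge\alpha\eta$ whenever $\eta\ge0$ and both points lie in the set.

**Lemma A.1.** *For every instance and every $y\notin\mathcal T$, there is a direction $v$ with $|v|\le1$ such that:*

*(i) $f$ has slope at least $\frac14$ along $v$ on $\mathcal N(y,2)$;*

*(ii) on $\mathcal N(y,\ell)$, for each $\ell\ge2$, $f$ is within $Ce^\ell$ of a function with slope at least $0$ along $v$.*

*Proof.* Since $|f|\le Cm$, we may assume $\ell\le\ln m$ in (ii). On $\mathcal N(y,m)$, in the coordinates of the lattice point nearest to $y$,

$$f=\sigma\big(-|t|-\|x\|_1+2\chi(x')g(t,x)\big)+\sum_i\pm|x'_i|+\text{const}.$$

The term $2\chi g$ is $\frac12$-Lipschitz in $x'$. If $|x'_i|\ge2m$ at $y$ for some $i$, then one of the two directions along that coordinate has slope at least $\frac12$ on $\mathcal N(y,m)$, and we are done.

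Otherwise $\chi=1$ on this neighborhood. After multiplying the direction by $\sigma$, it suffices to treat

$$f_0(t,x)=-|t|-\|x\|_1+2g(t,x)$$

near $(t_0,x_0)=(t(y),x(y))$.

Call a layer *old* if $\tau\le t_0-\ell-1000e^\ell$. Its margin $\omega(t-\tau)$ is then at least $40(1+\ell)$ throughout $\mathcal N(y,\ell)$. The other layers contribute at most $Ce^\ell$ there, and the first sum in (3) varies by at most $C\ell$. So (ii) holds if every old layer is nondecreasing along $v$. There are no old layers when $t_0\le2$.

*Case 1: $t_0\le-2$.* For $t\le1000$, we have $\phi_\tau=\mathbf 1\{\tau\le t,\ |x|\le\omega(t-\tau)\}$. Hence $v=(1,0)$ has slope at least 1 on $\mathcal N(y,2)$.

*Case 2: $|t_0|\le2$ and $|x_0|>20$.* By the same formula, moving a largest coordinate of $x_0$ toward zero has slope at least 1.

*Case 3: $-2\le t_0\le m$ and $|x_0-p(t_0)|\le20$.* Take $v=(1,0)$. On $\mathcal N(y,2)$ we have $|x-p(t)|<23$. By (1), a layer contains $(t,x)$ exactly when $t-\tau\ge25|x-p(t)|$. Thus

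$$g(t,x)=t+1000-25|x-p(t)|.$$

This has slope at least $\frac34$, so $f_0$ has slope at least $\frac12$. On $\mathcal N(y,\ell)$ we have $t\le2m$ and $|x-p(t)|\le20+2\ell$, so old layers equal 1 there.

*Case 4: $t_0\ge2$ and $|x_0-p(t_0)|>20$.* Let $\beta_i=1$ if $x_{0,i}\le p_i(t_0)$, and $\beta_i=-1$ otherwise. Take $v=(-1,\beta/20)$.

Suppose that $(t,x)$ and $(t-\eta,x+\eta\beta/20)$ lie in $\mathcal N(y,\ell)$, that $\phi_\tau(t,x)=1$, and that

$$t-\eta\ge\tau,\qquad\omega(t-\eta-\tau)\ge2\ell. \tag{4}$$

We claim that the second point also lies in the layer. Write the layer's section at time $t$ as $\prod_i[x_i^-(t),x_i^+(t)]$. By symmetry, consider a coordinate with $\beta_i=1$. By (2) and the Lipschitz bound on $\omega$,

$$x_i^-(t-\eta)\le x_i^-(t)+\tfrac\eta{100}+\tfrac\eta{25}\le x_i+\tfrac\eta{20}.$$

By (1) and (4),

$$x_i+\tfrac\eta{20}\le p_i(t_0)+\ell\le p_i(t-\eta)+2\ell\le x_i^+(t-\eta).$$

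This proves the claim. Old layers satisfy (4), which gives (ii).

For $\ell=2$ we have $|x-p(t)|>17$, so by (1), $\phi_\tau(t,x)=1$ forces $t-\tau\ge425$. As $\eta<4$, (4) holds again. Hence $g$ is nondecreasing along $v$, and $f_0$ has slope at least $1-\frac{13}{20}>\frac14$.

These cases cover every $y\notin\mathcal T$. ∎

**Lemma A.2.** *There is an absolute $\delta_0>0$ with the following property. Let $\zeta$ be a random vector independent of $U$ with*

$$\mathbb E\big[\min\{e^{|\zeta|},m\}\,\mathbf 1\{|\zeta|\ge1\}\big]\le\delta_0. \tag{5}$$

*If $\Phi(y)=\mathbb Ef(y+U+\zeta)$ is differentiable, then $\|\nabla\Phi(y)\|\ge\frac1{50}$ for all $y\notin\mathcal T$.*

*Proof.* Let $\bar f(z)=\mathbb Ef(z+U)$, and take $v$ from Lemma A.1. Shifting the density of $U$ by $\eta v$ changes it by at most $27\eta$ in $L^1$. So averaging over $U$ turns a function bounded by $a$ into one with slope at least $-27a$. Averaging also preserves lower bounds on slope, on a neighborhood whose radius is smaller by 1.

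Consequently $\bar f$ is $Cm$-Lipschitz. It has slope at least $\frac14$ on $\mathcal N(y,1)$ and at least $-Ce^\ell$ on $\mathcal N(y,\ell)$. Fatou's lemma, applied to difference quotients, gives $\langle\nabla\Phi(y),v\rangle\ge\frac14-C\delta_0\ge\frac18$. Finally, $\|v\|\le\sqrt{27}$. ∎

We next cut the path after a non-root block $B$. Let $\mathcal F_B$ be generated by the offsets of the moves completed by time $t_B$. For $t_B^+\le t<m$, let $A(B,t)$ be the lowest ancestor of $B$ whose interval contains $t$. For $t\ge m$, let it be the root. Define

$$g^B(t,x)=\begin{cases}g(t,x),&t<t_B^+,\\ \int_{\tau<t_{A(B,t)}}\phi_\tau(t,x)\,d\tau,&t_B^+\le t<m,\\ 0,&t\ge m.\end{cases}$$

The layers in the middle line depend only on the starting points of ancestors of $B$. If $B'$ is an earlier block of the same level, then

$$g^{B'}\text{ is }\mathcal F_B\text{-measurable},\qquad0\le g^{B'}\le g^B\le g. \tag{6}$$

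The ordering holds because a block containing both $B'$ and a time after $B$ also contains $B$.

**Lemma A.3.** *There are deterministic weights $w_B(t)\ge0$ such that, for all $t$, $x$ and $j<h$,*

$$\mathbb E\big[(g-g^B)^2(t,x)\mid\mathcal F_B\big]\le w_B(t),\qquad\sum_{B\text{ of level }j}w_B(t)\le\frac C{n_j\sqrt{r_j}}.$$

*Proof.* Put $w_B(t)=0$ unless $t_B^+\le t\le2m$. In that range, let $A=A(B,t)$ have level $i>j$. The omitted layers have ages at most $3m_i$. So their total mass is at most $3m_i$, and their margins are at most $\omega_i:=\omega(3m_i)\le C2^i$. We bound the conditional probability that any of them contains $(t,x)$.

First suppose that $t$ lies in a child $A'$ of $A$. By the minimality of $A$, this child comes after $B$. Given $\mathcal F_B$, its starting point is uniform on a cube of side $r_i=r_{i-1}^2$. Every omitted $X_\tau(t)$ lies in $c_{A'}+r_{i-1}\square$. The probability is therefore at most $(2(r_{i-1}+\omega_i)/r_i)^{13}$.

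Otherwise $t$ lies in a move of $A$, or $t\ge m$. Every omitted $X_\tau(t)$ is then $\{p(t)\}$, and

$$p(t)=(1-\alpha)z_1+\alpha z_2$$

for a deterministic $\alpha\in[0,1]$. Here $z_1$ is the exit of a child of $A$, reached no earlier than $t_B^+$, and $z_2$ is the next destination of $A$. Their offsets are independent of $\mathcal F_B$ and uniform on cubes of side at least $r_{i-1}$. Neither point depends on the other's offset. One of the two coefficients is at least $\frac12$. Conditioning on all offsets except that one bounds the probability by $(4\omega_i/r_{i-1})^{13}$.

We may thus take $w_B(t)=Cn_i^2(2^i/r_{i-1})^{13}$. For fixed $t$ and $i$, at most $n_i/n_j$ level-$j$ blocks have $A(B,t)$ of level $i$. Since $n_i\le2^ir_{i-1}^4$,

$$\sum_Bw_B(t)\le\frac C{n_j}\sum_{i>j}\frac{2^{16i}}{r_{i-1}}\le\frac C{n_j\sqrt{r_j}}.\qquad∎$$

**Lemma A.4.** *Let $n\ge C$. Suppose an algorithm makes at most $Q$ queries in $K$ batches, where a query $y$ returns an independent $\mathrm{Bernoulli}(q(y))$ bit. Suppose it outputs a point of $\mathcal T$ with probability at least $\frac34$ over the random instance and the run. Then $Q\ge cn^3$. If $Q\le\Lambda n^3$ with $\Lambda\ge1$, then $K\ge cn/\Lambda^{12}$.*

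*Proof.* Let $(t_l,x_l)$ be the local coordinates of the $l$-th query, and let $\delta\le\frac18$ be a small absolute constant. Consider a *reference run*, in which the answers use (3) with $g$ replaced by an $\mathcal F_B$-measurable function $g'$ satisfying $0\le g'\le g$. We use two facts about it.

First, all biases lie in $[\frac14,\frac34]$. So the KL divergence between the reference answer and the true answer to query $l$ is at most $C(g-g')^2(t_l,x_l)/n^2$.

Second, given $\mathcal F_B$, the reference run is independent of the remaining offsets. So Lemma A.3 applies to its queries even conditionally on the run. Also, its output lies in $\mathcal T$ with probability at most $(40/r_h)^{13}$, which is at most $\delta$ for large $n$.

*Number of queries.* For a level-0 block $B$, obtain $\tilde g^B$ from $g^B$ by also omitting, for $t\in I_B$, the layers with $\tau\ge t_B$. This function is $\mathcal F_B$-measurable. The first bound of Lemma A.3 holds for it with weight $\tilde w_B=w_B+m_0^2\mathbf 1_{I_B}$, and $\sum_B\tilde w_B(t)\le C$.

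There are at least $n$ level-0 blocks. If $Q\le cn^3$ with $c$ small, one of them satisfies, in the true run,

$$\mathbb E\sum_l\tilde w_B(t_l)/n^2\le CQ/n^3\le\delta^2.$$

Abort the algorithm just before this sum would exceed $\delta$. By Markov's inequality, this loses at most $\delta$ in success probability. The abort rule does not depend on the instance.

Compare the joint laws of the instance and the aborted run under $\tilde g^B$ and under $g$. The chain rule, with expectation taken in the reference run, bounds their KL divergence by $C\delta$. By Pinsker's inequality, the original algorithm succeeds with probability at most $2\delta+C\sqrt\delta<\frac34$. This is a contradiction.

*Number of batches.* Let $j$ be the least level with $r_j\ge C_1\Lambda^2$, where $C_1$ is a large constant. Then $n_j\le r_j^3\le C\Lambda^{12}$. If $j\ge h$, the claim follows from $K\ge1$. Otherwise there are $S\ge\max\{2,n/n_j\}$ blocks of level $j$. Put $V_B=\sum_lw_B(t_l)/n^2$. Lemma A.3 gives

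$$\sum_BV_B\le C\Lambda S/\sqrt{r_j}\le\delta^3S,\qquad\text{hence}\qquad\sum_B\mathbb P(V_B>\delta^2)\le\delta S. \tag{7}$$

Write $\Delta_{B,l}=(g-g^B)^2(t_l,x_l)/n^2$. Let $k_B$ be the first batch whose queries bring $\sum_l\Delta_{B,l}$ above $\delta$, or $K+1$ if there is none. By (6), $k_B$ is nondecreasing along the path. It can therefore increase at most $K$ times.

Let $B'$ immediately precede $B$ at level $j$. Stop the run once batch $k_{B'}$ has been chosen, before it is answered. If $k_{B'}=K+1$, stop at the output. On every instance, the answered queries have $\sum_l\Delta_{B',l}\le\delta$. So the joint laws of the instance and the stopped run under $g$ and under $g^{B'}$ are within $C\sqrt\delta$ in total variation.

If the algorithm succeeds, $k_B=k_{B'}$ and $V_B\le\delta^2$, then one of two events occurs in the stopped run:

- it outputs a point of $\mathcal T$;
- some initial segment of its chosen queries has $\sum_lw_B(t_l)/n^2\le\delta^2$ and $\sum_l\Delta_{B,l}>\delta$.

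To bound these events under $g^{B'}$, let the reference run continue without stopping. The first has probability at most $\delta$. For the second, take the longest initial segment with $\sum_lw_B(t_l)/n^2\le\delta^2$. Lemma A.3 and Markov's inequality bound the probability by $\delta$. Therefore

$$\mathbb P(k_B>k_{B'})\ge\tfrac34-2\delta-C\sqrt\delta-\mathbb P(V_B>\delta^2)\ge\tfrac12-\mathbb P(V_B>\delta^2).$$

Summing over consecutive pairs and using (7) gives $K\ge(S-1)/2-\delta S\ge S/8$. ∎

**Proof of Theorem 4.3.** *The assumptions.* Let $\varphi$ be the logistic density. Given the state, the action coordinates are independent, with

$$\pi(a_i|u)=\sum_{k\in\mathbb Z}\int_{\alpha+kP}^{\alpha+kP+1}\varphi,\qquad\alpha=a_i-u_i-\theta_i .$$

Since $|\varphi'|\le\varphi$ and $|\varphi''|\le\varphi$, the first two derivatives of $\log\pi(a_i|u)$ in $\theta_i$ are bounded by 1 and 2. This gives $G=\sqrt{27}$ and $M=2$.

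Choose $a_i$ with $\alpha\in[1,2)$. In the derivative of $\pi(a_i|u)$, the term $k=0$ is at least $\tanh(\frac12)\varphi(3)>0.02$. The terms $k>0$ are positive, and the terms $k<0$ sum to at least $-2e^{3-P}$. So the derivative exceeds $0.01$, and the Fisher information of this coordinate exceeds $10^{-4}$.

Scores of different coordinates are independent and centered. Their variances are 1-periodic in $\theta_i+u_i$. Averaging over $u$ shows that $F(\theta)$ is a fixed multiple of $\mathbf I$, at least $10^{-4}\mathbf I$.

*The return.* Under $\pi_\theta$, each increment of $z$ equals $\theta+\xi+\xi'$ modulo $P$, where $\xi'=\frac12\mathbf 1-\operatorname{frac}(\theta+\xi+u)$. The vector $\xi'$ is uniform on a centered unit cube and independent of $\xi$. Put $\zeta=\kappa\sum_{t<H}(\xi_t+\xi_t')$. Its law does not depend on $\theta$, and

$$J(\theta)=\frac{\gamma^H}{1-\gamma}\Big(\frac12+\frac{\Phi(\kappa H\theta)}{12000m}\Big). \tag{8}$$

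In particular, $\Phi$ is differentiable.

For $|a|\le\frac12$ we have $\mathbb Ee^{a(\xi_i+\xi'_i)}\le e^{Ca^2}$. Since $\kappa\le1/(\lambda\sqrt H)$, it follows that $\mathbb Ee^{\lambda|\zeta|/2}\le C$, with $C$ independent of $\lambda$. The left side of (5) is then at most $Ce^{1-\lambda/2}$, so (5) holds for a large absolute $\lambda$.

We also have $\gamma^H\ge\frac18$, $\kappa H\ge\sqrt H/(2\lambda)$ and $m\le Cn$. By Lemma A.2, there is an absolute $c_0\in(0,1]$ with

$$\|\nabla J(\theta)\|\ge\frac{c_0}{(1-\gamma)^{3/2}n}\qquad\text{whenever }\kappa H\theta\notin\mathcal T .$$

Choose $n=c_0\Gamma/2$, so that $\|\nabla J(\theta)\|^2\ge4\epsilon$ at all such $\theta$. An $\epsilon$-accurate algorithm must then have $\kappa H\hat\theta\in\mathcal T$ with probability at least $\frac34$.

*The reduction.* For any behavior policy, the first $H$ actions and $U$ can be simulated without knowing the offsets. One query at $\kappa z+U$ decides the mode, and the rest of the trajectory can again be simulated. Each iteration becomes one batch of queries. Lemma A.4 now gives (a) and (b).

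*Two actions.* We use multi-frequency phase estimation, as in [15]. Let $P=2\pi2^{j^*}$ be the least number of this form that is at least $200m\lambda\sqrt H$. Keep $\kappa=200m/P$. Each state displays a pair $(i,j)$ and a fresh uniform angle $u$, and

$$\pi_\theta(\pm1|s)=\tfrac12\pm\tfrac14\cos(2^{-j}\theta_i-u).$$

The bounds on $G$ and $M$ still hold. In the absorbing modes, take $j=0$ and $i$ uniform. These modes have visitation mass at least $\frac18$, so $F(\theta)\succeq\frac18\cdot\frac1{27}\cdot\frac18\,\mathbf I\succeq10^{-4}\mathbf I$.

During the first $H$ steps the state records the history. Devote $\lfloor H/54\rfloor$ steps to each pair $(i,0)$, and $\lfloor H/(54j^*)\rfloor$ steps to each pair with $1\le j\le j^*$. Ignore any remaining steps. The average $Z_{ij}$ of $ae^{\mathrm iu}$ over the steps for $(i,j)$ has mean $\frac14e^{\mathrm i2^{-j}\theta_i}$.

The MDP forms an estimate $\vartheta_i\in\mathbb R/P\mathbb Z$. It starts from $2^{j^*}\arg Z_{ij^*}$. For $j=j^*-1,\dots,0$, it moves to the nearest point with $2^{-j}\vartheta_i\equiv\arg Z_{ij}\pmod{2\pi}$. It then enters the winning mode with probability $q(\kappa H\vartheta+U)$.

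Shifting $\theta_i$ by $\eta$ and the corresponding angles by $2^{-j}\eta$ preserves the law of the actions and shifts $\vartheta_i$ by $\eta$. So (8) holds with $\zeta=\kappa H(\vartheta-\theta)$, where the difference is taken in $[-P/2,P/2)^{27}$.

By Hoeffding's inequality, all phase errors are below $\pi/4$ except with probability $Cj^*e^{-cH/j^*}$. We have $j^*\le C\ln(\Gamma H)$. So this probability is at most $\delta_0/(2m)$ when $(1-\gamma)\ln^2\Gamma$ is a small enough constant.

When all phase errors are below $\pi/4$, each refinement picks the correct branch. Then $\vartheta_i-\theta_i$ is the phase error of $Z_{i0}$. By Hoeffding's inequality again, this event occurs together with $|\zeta|\ge\ell$ with probability at most $Ce^{-c\lambda^2\ell^2}$. Hence (5) holds for large $\lambda$, and the rest of the proof is unchanged. ∎

## B Proof of Theorem 4.4

We combine SPIDER [16] with importance weights [3], which we control by short steps as in [17]. The exponent of $\epsilon$ in the sample bound is known. We give the proof to obtain the dependence on $\gamma$ and the iteration count.

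Let $J_T$ be the return truncated at time $T$, and put $S_t(\theta)=\sum_{i\le t}\nabla\log\pi_\theta(a_i|s_i)$. Under $\pi_\theta$ this is a martingale, so $\mathbb E\|S_t\|^2\le G^2(t+1)$. Choose $T$ so that

$$\|\nabla J-\nabla J_T\|\le RG\sum_{t\ge T}\gamma^t\sqrt{t+1}\le\sqrt\epsilon/2 .$$

For a trajectory drawn from $\pi_{\bar\theta}$, define

$$W_t(\theta)=\prod_{i\le t}\frac{\pi_\theta(a_i|s_i)}{\pi_{\bar\theta}(a_i|s_i)},\qquad\hat{\mathbf g}(\theta)=\sum_{t<T}\gamma^tr(s_t,a_t)W_t(\theta)S_t(\theta).$$

Then $\mathbb E\hat{\mathbf g}(\theta)=\nabla J_T(\theta)$ and $\mathbb E\|\hat{\mathbf g}(\bar\theta)\|^2\le R^2G^2(1-\gamma)^{-3}$.

**Lemma B.1.** *Let $\varrho=c\sqrt{1-\gamma}/G$ and $L=CR(G^2+M)(1-\gamma)^{-2}$. If $\theta,\theta'$ are within Euclidean distance $\varrho$ of $\bar\theta$, then*

$$\mathbb E\|\hat{\mathbf g}(\theta)-\hat{\mathbf g}(\theta')\|^2\le L^2\|\theta-\theta'\|^2 .$$

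*In particular, $J_T$ is $L$-smooth.*

*Proof.* Each factor of $W_t$ has conditional mean 1 and lies in $[e^{-G\varrho},e^{G\varrho}]$. Its conditional third moment is therefore at most $1+CG^2\varrho^2$. For small $c$, this gives $\mathbb E_{\bar\theta}W_t^3\le e^{2(1-\gamma)(t+1)}$.

Along a unit-speed segment, the derivative of $W_tS_t$ has norm at most $W_tY_t$ almost everywhere, where $Y_t=\|S_t\|^2+M(t+1)$. A Hilbert-space martingale started at zero, with $k$ increments bounded by $G$, satisfies $\mathbb P(\|S\|\ge x)\le2e^{-x^2/(2kG^2)}$ [18]. Hence $(\mathbb E_\theta Y_t^4)^{1/4}\le C(G^2+M)(t+1)$. A change of measure and Cauchy–Schwarz give

$$(\mathbb E_{\bar\theta}W_t^2Y_t^2)^{1/2}\le(\mathbb E_{\bar\theta}W_t^3)^{1/4}(\mathbb E_\theta Y_t^4)^{1/4}\le C(G^2+M)(t+1)e^{(1-\gamma)(t+1)/2}.$$

Multiply by $R\gamma^t$, sum over $t$, and integrate along the segment using Minkowski's inequality. ∎

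**Proof of Theorem 4.4.** Let $b$ be even, and run $K=b$ iterations. Each starts at the previous endpoint $\theta_0=\bar\theta$ and draws $2b^2$ trajectories from $\pi_{\bar\theta}$. Let $v_0$ be the average of $\hat{\mathbf g}(\theta_0)$ over $b^2$ of them. For $l=0,\dots,b-1$, set

$$\theta_{l+1}=\theta_l+\frac\varrho b\frac{v_l}{\|v_l\|},\qquad v_{l+1}=v_l+\operatorname{avg}\big[\hat{\mathbf g}(\theta_{l+1})-\hat{\mathbf g}(\theta_l)\big].$$

Each average uses $b$ trajectories not used before, and the step is zero if $v_l=0$.

All iterates stay within $\varrho$ of $\bar\theta$. The errors $e_l=v_l-\nabla J_T(\theta_l)$ form a martingale, so Lemma B.1 gives

$$\mathbb E\|e_l\|^2\le\frac{R^2G^2(1-\gamma)^{-3}+L^2\varrho^2}{b^2}=\mathcal O\Big(\frac1{(1-\gamma)^3b^2}\Big).$$

By smoothness, each step changes $J_T$ by at least $\frac\varrho b(\|v_l\|-\|e_l\|-\frac{L\varrho}{2b})$. Let $\bar v$ and $\bar e$ be the means of $\|v_l\|$ and $\|e_l\|$ over all $b^2$ steps. Since $0\le J_T\le R/(1-\gamma)$,

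$$\bar v\le\bar e+\frac{L\varrho}{2b}+\frac R{(1-\gamma)\varrho b},\qquad\text{so}\qquad\mathbb E\bar v^2=\mathcal O\Big(\frac1{(1-\gamma)^3b^2}\Big).$$

Keep the half of the iterations with the smallest mean of $\|v_l\|$. In each of these, keep the half of the steps with the smallest $\|v_l\|$. Output a uniformly random kept iterate $\hat\theta$. Its estimate has norm at most $4\bar v$, and each step is selected with conditional probability at most $4/b^2$. Therefore

$$\mathbb E\|\nabla J_T(\hat\theta)\|^2\le32\,\mathbb E\bar v^2+8\max\mathbb E\|e_l\|^2\le\epsilon/4$$

for a suitable $b=\Theta(\Gamma)$ with $b\ge\Gamma$. With the truncation bound, this gives $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$ and $Q=2b^3$.

For $N\le\Gamma$ agents, split every average evenly among them. Each agent collects $\mathcal O(\Gamma^3/N)$ trajectories and uploads only $d$-dimensional partial sums, $\mathcal O(\Gamma^2)$ of them in total. ∎
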